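\documentclass[reqno,12pt]{amsart}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\bR}{\mathbb R}
\newcommand{\bZ}{\mathbb Z}
\newcommand{\cM}{\mathcal M}
\newcommand{\cE}{\mathcal E}
\newcommand{\cS}{\mathcal S}
\newcommand{\sE}{\mathsf E}
\newcommand{\sP}{\mathsf P}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title[Error estimates for quasilinear Bellman equations]
{Error estimates for difference approximations of degenerate
Bellman equations with quasilinear operators}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We estimate the error of implicit difference schemes on a fixed
stencil for degenerate parabolic Bellman equations with quasilinear
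operators in the whole space. No convexity in the solution or its
gradient is required. The exact solution is assumed to be bounded.
The solution, the lower-order terms, and the square roots of the
diffusion coefficients are assumed to be $1/2$-H\"older in time and
Lipschitz in the other variables. If the diffusion does not depend on
the gradient, schemes of upwind type have error
$O(\tau^{1/4}+h^{1/2})$, and the order in $h$ is sharp. If it does,
a scheme with a cubic artificial viscosity has error
$O(\tau^{1/4}+h^{1/2}|\ln h|^{1/4})$.
\end{abstract}

\maketitle

\section{Introduction}

This article is about the accuracy of finite-difference schemes for
equations of the form
\begin{equation}\label{intro}
\partial_tu=\sup_{\alpha\in A}\Big[\sum_k
(\sigma^\alpha_k)^2(Du,u,t,x)\,D^2_{\ell_k}u+f^\alpha(Du,u,t,x)\Big]
\end{equation}
in $(0,T)\times\bR^d$, where $\ell_k$ are finitely many integer
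vectors. The coefficients $\sigma^\alpha_k$ may vanish anywhere. The
right-hand side is convex in the second derivatives, but it need not
be convex in $(Du,u)$ or monotone in $u$.

Suppose that $\sigma^\alpha_k$, $f^\alpha$, and a bounded solution
$u$ are $1/2$-H\"older in $t$ and Lipschitz in the other variables.
Let $h$ and $\tau$ be the space and time steps. When
$\sigma^\alpha_k$ do not depend on $Du$, we prove that implicit
schemes of upwind type have error at most $N(\tau^{1/4}+h^{1/2})$.
The power of $h$ cannot be improved. When $\sigma^\alpha_k$ depend
on $Du$, we add to the scheme an artificial viscosity, which is
$O(h^2)$ on smooth functions, and obtain the same bound with
$h^{1/2}|\ln h|^{1/4}$ in place of $h^{1/2}$.

The order $h^{1/2}$ is classical in two special cases. Crandall and
Lions \cite{CL} proved it for first-order equations, without
convexity, by doubling the variables. Krylov \cite{Kr05} proved the
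bound $N(\tau^{1/4}+h^{1/2})$ for degenerate Bellman equations with
linear operators. His method, which goes back to \cite{Kr97} and
\cite{Kr00}, is to shake the coefficients and then to mollify both the
exact and the approximate solution; see \cite{BJ} for more general
schemes. The two methods do not combine directly. Mollification
preserves supersolutions only if the equation is convex in the
gradient as well. Doubling the variables in a second-order equation
relies on the theorem on sums \cite{CIL}, which concerns derivatives
and not differences.

Our starting point is \cite{Kr07}. There Krylov estimated the first
differences of approximate solutions for degenerate equations with
$\sigma^\alpha_k=\sigma^\alpha_k(t,x)$ and with a nonconvex
lower-order term subject to $|D_{p_k}f^\alpha|\le K\sigma^\alpha_k$.
He allowed the diffusion to depend on $u$ under nondegeneracy and a
smallness condition. He named a rate of convergence for degenerate
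quasilinear operators with Lipschitz coefficients as a goal for later
work. Theorem \ref{main} gives such a rate, of sharp order in $h$,
and it does not need these three restrictions.

The closest earlier result known to us is due to Guo, Tran, and Zhang
\cite[Theorem 1.3]{GTZ}. They consider an explicit scheme for
equations with an uncontrolled diagonal diffusion $\sigma(t,x)$, a
nonconvex Hamiltonian, and $C^3$ terminal data. They obtain every
order below $1/8$ in the degenerate case and every order below $1/2$
in the nondegenerate case. For coefficients independent of time, our
Theorem \ref{explicit} raises both to $1/2$. For equations which are
not convex in the Hessian, algebraic rates are known under uniform
ellipticity \cite{CS}, \cite{Tu}, and for certain special degenerate
equations \cite{Ja04}, \cite{Ja06}. Concerning degenerate diffusion
depending on the gradient, we mention the local $L_1$ estimate of order
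$h^{1/3}$ in \cite{KRS} for the equation obtained by differentiating
$\partial_tu=a(u_x)u_{xx}+f(u_x)$. Deckelnick \cite{De} obtained
error bounds for the level-set mean curvature equation, which our
results do not cover.

We keep Krylov's principle that the equation and the scheme should be
treated symmetrically. However, we use no gradient estimate for the
approximate solution and no comparison principle for the scheme. The
proof rests on two new inequalities.

The first one, Theorem \ref{transfer}, provides a nonlinear averaging
operator which works on the scale $h$ and exchanges second derivatives
and second differences with no consistency error. The usual linear
mollifier has to work on the scale $h^{1/2}$. Near the point where two
regularized solutions touch, their gradients may vary by a quantity of
order one on the scale $h^{1/2}$, but only by $O(h^{1/2})$ on the
scale $h$. This is why convexity in the gradient is not needed. The
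inequality can be viewed as a one-sided nonlinear analogue of the
intertwining of Markov generators \cite{RP}.

The second one, Lemma \ref{soft}, lets us replace a rough coefficient
$\tilde\sigma^2$ of a second difference with a constant $\bar\sigma^2$
at a cost quadratic in $\tilde\sigma-\bar\sigma$. For derivatives this
is a familiar property of inf-convolutions. For differences we obtain
it for a lattice version of the Hopf--Cole formula \cite{Ho}.

The results are stated in Section \ref{sec2}. Section \ref{sec3}
contains elementary facts about the scheme. The two inequalities are
proved in Sections \ref{sec4} and \ref{sec5}, and they are applied in
Sections \ref{sec6} and \ref{sec7}. Section \ref{sec8} deals with
examples and sharpness.

\section{Setting and main results}\label{sec2}

Fix a nonempty set $A$, integers $d,d_1\ge1$, and constants
$$
T\in(0,\infty),\quad K\in[1,\infty),\quad \gamma\in(0,1],\quad
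\nu\in[0,\infty).
$$
The main case is $\gamma=1$. The index $k$ always runs through
$\pm1,\dots,\pm d_1$. We are given vectors $\ell_k\in\bZ^d$ with
$\ell_{-k}=-\ell_k$ and $|\ell_k|\le K$. For $\alpha\in A$ we are
given real-valued functions $\sigma^\alpha_k\ge0$ and $f^\alpha$ of
$$
(p,\psi,t,x)\in\bR^{2d_1}\times\bR\times[0,T]\times\bR^d .
$$

\begin{assumption}\label{A1}
If $\varphi$ is any of the functions $\sigma^\alpha_k$, $f^\alpha$,
then $|\varphi(0,\psi,t,x)|\le K(1+|\psi|)$ and
\begin{multline*}
|\varphi(p,\psi,t,x)-\varphi(p,\psi',t',x')|\\
\le K(1+|p|+|\psi|+|\psi'|)\,(|\psi-\psi'|+|t-t'|^{1/2}+|x-x'|).
\end{multline*}
For fixed $(\psi,t,x)$,
$$
|f^\alpha(p)-f^\alpha(p')|\le K|p-p'|,\qquad
|\sigma^\alpha_k(p)-\sigma^\alpha_k(p')|\le K|p-p'|^\gamma .
$$
\end{assumption}

Put $D_k=\ell_k\cdot D$ and
$$
F(q,p,\psi,t,x)=\sup_{\alpha\in A}\Big[\sum_k
(\sigma^\alpha_k)^2(p,\psi,t,x)\,q_k+f^\alpha(p,\psi,t,x)\Big].
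$$
The equation to be approximated is
\begin{equation}\label{pde}
\partial_tu=F(D_k^2u,D_ku,u,t,x)\quad\text{in }(0,T)\times\bR^d .
\end{equation}

\begin{assumption}\label{A2}
We are given a viscosity solution $u$ of \eqref{pde} such that on
$[0,T]\times\bR^d$
$$
|u|\le K,\qquad |u(t,x)-u(s,y)|\le K(|t-s|^{1/2}+|x-y|).
$$
\end{assumption}

\begin{remark}
Assumption \ref{A2} does not follow from Assumption \ref{A1} and the
smoothness of $u(0,\cdot)$. For instance, the equation
$\partial_tu=(\sin u)u_x$ satisfies Assumption \ref{A1} and can
develop shocks.
\end{remark}

Let $h\in(0,1/3]$ and $\tau\in(0,1]$. For $l\in\bR^d$ and $h'>0$ set
$$
\Delta_{h',l}\phi(x)=\frac{\phi(x+h'l)-2\phi(x)+\phi(x-h'l)}{(h')^2},
\qquad \Delta_{0,l}=(l\cdot D)^2 .
$$
We write $\Delta_k=\Delta_{h,\ell_k}$ and
$$
\delta_k\phi(x)=\frac{\phi(x+h\ell_k)-\phi(x)}h,\qquad
\delta_\tau\phi(t)=\frac{\phi(t)-\phi(t-\tau)}\tau ,
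$$
so that $h\Delta_k=\delta_k+\delta_{-k}$. The numbers
$0,\tau,2\tau,\dots$ are called mesh times, and $\cM_T$ is the set of
$(t,x)$ such that $t\le T$ is a mesh time and $x\in h\bZ^d$. The
scheme is
\begin{equation}\label{scheme}
\delta_\tau v=F_h[v]:=F(\Delta_kv,\delta_kv,v,t,x)
+\nu\sum_k|h\Delta_kv|^{2\gamma}\Delta_kv
\end{equation}
at the points of $\cM_T$ with $t>0$.

\begin{assumption}\label{A3}
One of the following holds.

(i) We have $\nu=0$ and $\gamma=1$, the functions $\sigma^\alpha_k$ do
not depend on $p$, and $f^\alpha+K\sum_k\sigma^\alpha_kp_k$ is
nondecreasing in each $p_k$.

(ii) We have $\nu>0$.
\end{assumption}

\begin{remark}
Case (i) is what we call a scheme of upwind type. It contains all
$f^\alpha$ which are nondecreasing in each $p_k$. It also contains the
lower-order terms allowed in Assumptions 2.3 and 2.4 of \cite{Kr07};
see Section \ref{sec8}. In case (ii) the last term in \eqref{scheme}
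is a nonlinear artificial viscosity in the spirit of \cite{NR}, and no
monotonicity is imposed. For $\gamma=1$ this term equals
$\nu h^2\sum_k(\Delta_kv)^3$.
\end{remark}

Set $\kappa=0$ if $\gamma=1$ and all $\sigma^\alpha_k$ are independent
of $p$, and set $\kappa=1$ otherwise. Define
$$
\omega(h)=\begin{cases}
h^{1/2}&\text{if }\kappa=0,\\
h^{1/2}|\ln h|^{1/4}&\text{if }\kappa=1,\ \gamma=1,\\
h^{\gamma/(1+\gamma)}&\text{if }\gamma<1.
\end{cases}
$$
Unless stated otherwise, $N$ with or without an index denotes constants
depending only on $d,d_1,K,T,\gamma,\nu$.

\begin{theorem}\label{main}
Let Assumptions \ref{A1}--\ref{A3} hold. There exist $\tau_0\in(0,1]$
and $N$, depending only on $d,d_1,K,T,\gamma,\nu$, with the following
property. If $h\le1/3$ and $\tau\le\tau_0$, then \eqref{scheme} has a
bounded solution with $v(0,\cdot)=u(0,\cdot)$ on $h\bZ^d$, and every
such solution satisfies
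\begin{equation}\label{rate}
|u-v|\le N\big(\tau^{1/4}+\omega(h)\big)\quad\text{on }\cM_T .
\end{equation}
\end{theorem}

This theorem and the next one are proved in Section \ref{sec7}.

\begin{theorem}\label{explicit}
Let Assumptions \ref{A1}, \ref{A2}, and \ref{A3}\,(i) hold, and let
$\sigma^\alpha_k$, $f^\alpha$ be independent of $t$. Suppose that
$h\le1/3$, $\tau\le\tau_0$, and that the map
$\cS\phi=\phi+\tau F_h[\phi]$ is nonexpansive in the sup norm on
bounded functions on $h\bZ^d$. Then for $n\tau\le T$
$$
|u(n\tau,\cdot)-\cS^nu(0,\cdot)|\le N(\tau^{1/4}+h^{1/2})
\quad\text{on }h\bZ^d .
$$
\end{theorem}

\begin{remark}\label{cfl}
Suppose that the coefficients are also independent of $\psi$, that
$f^\alpha$ is nondecreasing in each $p_k$, and that
$2\tau h^{-2}\sum_k(\sigma^\alpha_k)^2+2d_1K\tau h^{-1}\le1$. Then
$\cS$ preserves order and commutes with adding constants. Hence it is
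nonexpansive.
\end{remark}

Our last result does not involve the equation. Let $C^\infty_b$ be the
set of functions on $\bR^d$ which are bounded together with each of
their derivatives.

\begin{theorem}\label{transfer}
For any $h,\iota>0$ there is a map $R:C^\infty_b\to C^\infty_b$,
commuting with translations, with the following property. For every
$w\in C^\infty_b$ and $x\in\bR^d$ there is a probability measure $\mu$
on $\bR^d$ such that
\begin{gather}
\mu(|z|>r)\le N(d_1,K)\,h^2r^{-2}\quad\text{for all }r>0,\label{R1}\\
\Big|Rw(x)-\int w(x+z)\,\mu(dz)\Big|\le\iota,\label{R2}\\
R\phi(x)-Rw(x)\le\int(\phi-w)(x+z)\,\mu(dz)
\quad\text{for all }\phi\in C^\infty_b,\label{R3}
\end{gather}
and, for all $k$ and all $h',h''\in[0,h]$,
\begin{equation}\label{R4}
\Delta_{h',\ell_k}Rw(x)\le\int\Delta_{h'',\ell_k}w(x+z)\,\mu(dz)+\iota .
\end{equation}
If $w$ depends on a parameter $t$ and is bounded together with each of
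its derivatives in $(t,x)$, then the same is true of $Rw$.
\end{theorem}

The proof is given in Section \ref{sec4}. Notice that $\iota$ is
arbitrary, that no norm of $w$ appears in \eqref{R4}, and that one
measure $\mu$ serves all directions $\ell_k$.

\section{Some technical tools}\label{sec3}

Assumptions \ref{A1}--\ref{A3} are in force from now on. For
$p\in\bR^{2d_1}$ put $q_k=(p_k+p_{-k})/h$ and
$$
H^\alpha(p,\psi,t,x)=\sum_k(\sigma^\alpha_k)^2q_k+f^\alpha
+\nu\sum_k|hq_k|^{2\gamma}q_k ,
$$
so that $F_h[v]=\sup_\alpha H^\alpha(\delta_kv,v,t,x)$. If $\nu>0$,
then for $a,b\ge0$
\begin{equation}\label{young}
bha\le(\nu/2)h^{2\gamma}a^{1+2\gamma}+N(b,\nu,\gamma)h^{1/2}.
\end{equation}
Indeed, the first term on the right suffices unless
$(ha)^{2\gamma}\le2bh/\nu$, and $h^{1/(2\gamma)}\le h^{1/2}$.

\begin{lemma}\label{exist}
There are $\tau_0\in(0,1]$ and $K_1\ge K$, depending only on
$d,d_1,K,T,\gamma,\nu$, such that for $\tau\le\tau_0$ equation
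\eqref{scheme} has a bounded solution with $v(0,\cdot)=u(0,\cdot)$,
and every such solution satisfies $|v|\le K_1$.
\end{lemma}

\begin{proof}
Suppose that all $p_k\le0$. Then $q_k\le0$ and $|p_k|\le h|q_k|$. We
claim that
$$
H^\alpha\le N(1+|\psi|+h^2|q|).
$$
If $\nu=0$, this follows from
$f^\alpha(p)\le f^\alpha(0)+Kh\sum_k\sigma^\alpha_k|q_k|$ and
$Kh\sigma-\sigma^2\le K^2h^2/4$. If $\nu>0$, it follows from
$f^\alpha(p)\le f^\alpha(0)+Kh\sum_k|q_k|$ and \eqref{young}. In the
same way $H^\alpha\ge-N(1+|\psi|+h^2|q|)$ if all $p_k\ge0$.

Fix $t$ and $\vartheta\in[0,1]$, and let bounded functions on $h\bZ^d$
satisfy $\phi-\vartheta\tau F_h[\phi]=\phi_0$. Evaluate this equation
along sequences on which $\phi$ tends to its supremum or infimum. For
bounded $(p,\psi)$ the functions $H^\alpha$ are continuous in $p$
uniformly in all arguments. So we obtain, in the sup norm,
$$
\|\phi\|\le\|\phi_0\|+N\tau(1+\|\phi\|).
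$$
This also holds if the equation is imposed only on a finite set and
$\phi=0$ outside it. Take $\tau_0=(2N)^{-1}\wedge1$. By the homotopy
invariance of the Brouwer degree, the problem on a finite set is
solvable for $\vartheta=1$. Exhausting $h\bZ^d$ and passing to a
pointwise convergent subsequence, we get a bounded solution on
$h\bZ^d$. Induction over the mesh times gives both assertions.
\end{proof}

In the rest of this section and in Sections \ref{sec5} and \ref{sec6},
$\eps$ is a number such that
\begin{equation}\label{eps}
\tau^{1/4}\vee\omega(h)\le\eps\le1 .
\end{equation}
In particular, $(h/\eps)^\gamma\le\eps$ and $h\le\eps^2$. For $g\ge0$
put
$$
\cE(g)=\eps+g+\kappa\eps^{-1}g^{2\gamma}.
$$
This will be the cost of an error of size $g$ in the gradient. By
\eqref{eps},
\begin{equation}\label{Eg}
\cE\big(Z(g+h/\eps)\big)\le NZ^2\cE(g)\quad\text{for }Z\ge1 .
\end{equation}

The next lemma allows us to freeze the gradient in the scheme when only
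one-sided bounds on the differences are available. We write $\sigma$
for the vector $(\sigma_k)\in\bR^{2d_1}$.

\begin{lemma}\label{freeze}
Fix $\alpha,t,x$, and $\psi$ with $|\psi|\le K_1$, and omit them from
the notation. Let $p,\bar p\in\bR^{2d_1}$, $\bar p_{-k}=-\bar p_k$,
$g\ge0$, and $\Lambda\ge1$. Choose one of the signs $\pm$ and suppose
that for all $k$
$$
\pm(p_k-\bar p_k)\ge-g,\qquad \pm\eps q_k\ge-\Lambda .
$$
Then there is $\tilde\sigma\in\bR^{2d_1}$ such that
$|\tilde\sigma_k-\sigma_k(p)|\le Kh$ and
$$
\pm\Big[H(p)-\sum_k\tilde\sigma_k^2q_k-f(\bar p)\Big]
\ge\frac\Lambda\eps|\tilde\sigma-\sigma(\bar p)|^2
-N\Lambda^3\cE(g)-Nh^2|q| .
$$
\end{lemma}

\begin{proof}
The functions $\sigma_k(-p)$ and $-f(-p)$ satisfy the same assumptions
as $\sigma_k$ and $f$. Hence it suffices to treat the plus sign. Since
$p_k-\bar p_k=hq_k-(p_{-k}-\bar p_{-k})$, we have
\begin{equation}\label{twosided}
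-g\le p_k-\bar p_k\le g+hq_k^+ .
\end{equation}

Let $\nu=0$. Pass from $\bar p$ to $p\vee\bar p$ and then to $p$.
Since $\sigma_k\le N$, Assumption \ref{A3}\,(i) and \eqref{twosided}
give
$$
f(p)\ge f(\bar p)-Ng-Kh\sum_k\sigma_kq_k^+ .
$$
Take $\tilde\sigma_k=\sigma_k$ if $q_k\le0$ and
$\tilde\sigma_k=\sigma_k-Kh/2$ if $q_k>0$. Then
$$
\sigma_k^2q_k-Kh\sigma_kq_k^+=\tilde\sigma_k^2q_k-K^2h^2q_k^+/4 .
$$
Also $|\tilde\sigma-\sigma|^2\le N\eps^2$, and the assertion follows.

Let $\nu>0$. Take $\tilde\sigma=\sigma(p)$ and put $a=\max_kq_k^+$. By
\eqref{twosided}, $|p-\bar p|\le N(g+ha)$. Therefore
$$
|f(p)-f(\bar p)|+\frac\Lambda\eps|\tilde\sigma-\sigma(\bar p)|^2
\le N\Lambda\cE(g)+Nha+\frac{N\Lambda}\eps(ha)^{2\gamma}.
$$
Recall that $h^{2\gamma}\eps^{-1-2\gamma}\le\eps$. The last term is at
most $(\nu/2)h^{2\gamma}a^{1+2\gamma}$ unless $a\le N\Lambda/\eps$, and
in that case it is at most $N\Lambda^3\eps$. The term $Nha$ is
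estimated by \eqref{young}. It remains to observe that
$$
\nu\sum_k|hq_k|^{2\gamma}q_k\ge\nu h^{2\gamma}a^{1+2\gamma}
-N\Lambda^3\eps .
$$
\end{proof}

Below, $b(x)=(1+|x|^2)^{1/2}$. This function serves only to make maxima
attained.

\begin{lemma}\label{layer}
Let $S\le T$ and let $v$ solve \eqref{scheme} on $\cM_S$. Suppose that
$|v|\le K_1$ and $|v(0,\cdot)-u(0,\cdot)|\le\eps$. Then
$$
|v(t,x)-u(0,x)|\le N(\eps+t/\eps)\quad\text{on }\cM_S .
$$
The same estimate holds on $[0,S]\times\bR^d$ with $u$ in place of $v$.
\end{lemma}

\begin{proof}
For $u$ use $t^{1/2}\le\eps+t/\eps$. Next, mollify $u(0,\cdot)$ to get
$\phi$ with
\begin{equation}\label{moll}
|\phi-u(0,\cdot)|\le K\eps,\quad|D\phi|\le K,\quad|D^2\phi|\le N/\eps .
\end{equation}
Take $\iota\in(0,h]$ and $L>0$. Suppose that
$v-\phi-\iota b-Lt/\eps$ attains its maximum over $\cM_S$ at a point
with $t>0$. At this point
$$
\delta_\tau v\ge L/\eps,\qquad\delta_kv\le D_k\phi+Nh/\eps,\qquad
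\eps\Delta_kv\le N'
$$
with a constant $N'\ge1$ of the same type as $N$. Apply Lemma
\ref{freeze} with the minus sign, $\bar p_k=D_k\phi$, $g=Nh/\eps$, and
$\Lambda=2N'$. For every $\alpha$ we get
$$
H^\alpha\le\frac{N'}\eps\big(|\tilde\sigma|^2
-2|\tilde\sigma-\sigma^\alpha(\bar p)|^2\big)+N
\le\frac{2N'}\eps|\sigma^\alpha(\bar p)|^2+N\le\frac N\eps .
$$
This contradicts \eqref{scheme} if $L$ exceeds the last $N$. For such
$L$ the maximum is attained at $t=0$, and letting $\iota\downarrow0$ we
obtain the upper bound. The lower bound is proved in the same way with
the plus sign.
\end{proof}

\section{Proof of Theorem \ref{transfer}}\label{sec4}

We first work on the line. The idea is to subtract from an average of
$w$ the local amplitudes of its Littlewood--Paley components. These
amplitudes vary slowly, so their own second derivatives are small. On
the other hand, subtracting them moves the measure $\mu$ toward the
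troughs of each component, where its second derivative is positive.
The resulting gain pays for the consistency error.

In this section $C$ denotes absolute constants,
$\Delta'=\Delta_{h',1}$, and $\Delta''=\Delta_{h'',1}$. By Taylor's
formula, $\Delta'g-g''$ is $(h')^2/12$ times an average of
$g^{(4)}(\cdot+s)$ over $|s|\le h'$.

\begin{lemma}\label{envelope}
There are absolute constants $\lambda\ge1$ and $c,h_1\in(0,1]$ such
that the following holds with $\zeta(s)=(1+s^2/\lambda^2)^{-4}$. Let
$g\in C^\infty_b(\bR)$ be real-valued, with Fourier transform supported
in $\{1/2\le|\xi|\le2\}$. Let $\iota>0$ and
$$
E(x)=\Big(\iota^2+\int g^2(x+s)\zeta(s)\,ds\Big)^{1/2}.
$$
Then for all $s\in\bR$ and $h',h''\in[0,h_1]$
\begin{gather}
|g(s)|+|g^{(4)}(s)|\le C\zeta^{-1/2}(s)E(0),\label{point}\\
\Delta'E(0)-\frac1{E(0)}\int g\,(\Delta''g)\,\zeta\,ds
\ge cE(0)-2c\iota .\label{gain}
\end{gather}
\end{lemma}

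\begin{proof}
Until $\lambda$ is chosen, the constants $C$ do not depend on
$\lambda\ge1$. Let $\|\cdot\|$ be the norm in $L_2(\zeta\,ds)$. We have
\begin{equation}\label{peetre}
\zeta(s)\le16(1+r^2)^4\zeta(s+r).
\end{equation}
So translation by $r$ has norm at most $4(1+r^2)^2$, and convolution
with a Schwartz function is bounded uniformly in $\lambda$. By the
assumption on the spectrum, there are fixed Schwartz functions
$\varphi_i$ such that
$$
g=\varphi_1*g,\qquad g^{(4)}=\varphi_2*g,\qquad g=\varphi_3*g' .
$$
The first two identities, \eqref{peetre}, and the Cauchy--Schwarz
inequality give \eqref{point}. We also obtain
$$
\|\Delta''g-g''\|\le C(h'')^2\|g\|,\qquad\|g'\|^2\ge3c\|g\|^2
$$
for $h''\le1$, with an absolute $c\in(0,1]$.

Next, $|\zeta'|\le4\lambda^{-1}\zeta$ and
$|\zeta''|\le C\lambda^{-2}\zeta$. Integration by parts gives
\begin{align*}
-\int g\,(\Delta''g)\,\zeta\,ds
&\ge\|g'\|^2-\frac12\int g^2\zeta''\,ds-C(h'')^2\|g\|^2\\
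&\ge\big(3c-C\lambda^{-2}-C(h'')^2\big)\|g\|^2 .
\end{align*}
Putting the derivatives of $E^2$ on $\zeta$, we find
$|E'|\le2\lambda^{-1}E$ and $|E''|\le C\lambda^{-2}E$. Hence
$|\Delta'E(0)|\le C\lambda^{-2}E(0)$ for $h'\le1$. If $\lambda$ is
large and $h_1$ is small, the left-hand side of \eqref{gain} is
therefore at least $2c\|g\|^2/E(0)-cE(0)$. Finally,
$\|g\|^2/E(0)=E(0)-\iota^2/E(0)\ge E(0)-\iota$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{transfer}]
\emph{Step 1: the operator on the line.} Write
$\phi_{(j)}(s)=2^{-j}\phi(2^{-j}s)$. Take an even nonnegative Schwartz
function with unit integral and with Fourier transform supported in
$[-1,1]$. Let $\rho$ be its convolution with $(1+|s|)^{-3}$. Then
$\rho$ is an even probability density and
$$
C^{-1}(1+|s|)^{-3}\le\rho(s)\le C(1+|s|)^{-3}.
$$
Take a real even Schwartz function $\chi$ whose Fourier transform equals
one on $[-1,1]$ and vanishes outside $[-2,2]$. Put
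$\eta=\chi-\chi_{(1)}$. For $w\in C^\infty_b(\bR)$ and $j\ge0$ set
$$
g_j=\eta_{(j)}*\rho*w,\qquad
E_j(x)=\Big(\iota^2+\int g_j^2(x+s)\zeta_{(j)}(s)\,ds\Big)^{1/2}.
$$
Lemma \ref{envelope} applies to $s\mapsto g_j(x+2^js)$. Since
$\sum_{j<J}g_j=\rho*w-\chi_{(J)}*\rho*w$ and $w$ is bounded,
\begin{equation}\label{LP}
(\rho*w)^{(4)}=\sum_{j\ge0}g_j^{(4)}.
\end{equation}
With a constant $c_0\in(0,1]$ to be chosen, define
\begin{equation}\label{defR}
Rw=\rho*w-c_0\sum_{j\ge0}4^{-j}E_j .
\end{equation}
We have $E_j\ge\iota$, and $E_j$ and each of its derivatives are bounded
uniformly in $j$. So $Rw\in C^\infty_b$, and smooth dependence on
parameters is preserved. Clearly $R$ commutes with translations.

\emph{Step 2: the measure.} Fix $x$. The functional $w\mapsto Rw(x)$ is
concave. Its derivative at $w$ in the direction $\phi$ is
\begin{multline*}
\rho*\phi(x)-c_0\sum_j\frac{4^{-j}}{E_j(x)}\int g_j(x+s)\,
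(\eta_{(j)}*\rho*\phi)(x+s)\,\zeta_{(j)}(s)\,ds\\
=\int\phi(x+s)m(s)\,ds,
\end{multline*}
where
$$
m=\rho-c_0\,\rho*\sum_j4^{-j}\eta_{(j)}*n_j,\qquad
n_j(s)=\frac{g_j(x+s)\zeta_{(j)}(s)}{E_j(x)} .
$$
By \eqref{point}, $|n_j(s)|\le C2^{-j}(1+2^{-j}|s|)^{-4}$. The same
bound holds for $\eta_{(j)}*n_j$. Splitting the sum at $2^j=1+|s|$, we
see that
$$
\sum_{j\ge0}8^{-j}(1+2^{-j}|s|)^{-4}\le C(1+|s|)^{-3}.
$$
Since $\rho*\rho\le C\rho$, it follows that $|m-\rho|\le Cc_0\rho$. Fix
$c_0$ so that $0\le m\le2\rho$. As $\int\eta=0$, the measure
$\mu=m\,ds$ is a probability measure. Concavity gives \eqref{R3}. Also
$$
0\le\int w(x+s)\,\mu(ds)-Rw(x)=c_0\sum_j4^{-j}\frac{\iota^2}{E_j(x)}
\le2\iota .
$$

\emph{Step 3: second differences.} Let $h',h''\le h_*\le h_1$. By
\eqref{LP} and \eqref{point},
$$
|(\Delta'-\Delta'')(\rho*w)(x)|\le Ch_*^2\sum_j16^{-j}E_j(x).
$$
By \eqref{gain} with the steps $2^{-j}h'$ and $2^{-j}h''$,
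$$
\Delta'E_j(x)-\int n_j(s)\,\Delta''g_j(x+s)\,ds
\ge4^{-j}\big(cE_j(x)-2c\iota\big).
$$
Consequently,
$$
\Delta'Rw(x)-\int\Delta''w(x+s)\,\mu(ds)
\le(Ch_*^2-c_0c)\sum_j16^{-j}E_j(x)+3\iota .
$$
For a sufficiently small absolute $h_*$ this is at most $3\iota$.

Now dilate the construction by the factor $h/h_*$. The bound
$m\le2\rho$ turns into \eqref{R1}. The errors in \eqref{R2} and
\eqref{R4} are $\iota$ times factors depending only on $h$. Since
$\iota$ is arbitrary, the theorem is proved on the line.

\emph{Step 4: several directions.} For $i=1,\dots,d_1$ let $R_iw(x)$ be
the value at $s=0$ of the one-dimensional operator, with error
$\iota/d_1$, applied to $s\mapsto w(x+s\ell_i)$. By \eqref{defR},
$R_i$ acts in $C^\infty_b$, preserves smooth dependence on parameters,
and commutes with translations. Put
$$
w_0=w,\qquad w_i=R_iw_{i-1},\qquad Rw=w_{d_1}.
$$
Let $P_i\phi(x)=\int\phi(x+s\ell_i)m_i(x,s)\,ds$, where $m_i(x,\cdot)$
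is the density corresponding to $w_{i-1}$ and $x$. It is continuous in
$(x,s)$. Define $\mu$ by
$$
\int\phi(x+z)\,\mu(dz)=P_{d_1}\cdots P_1\phi(x).
$$
Then \eqref{R1} follows by a union bound. The operators $P_i$ preserve
order and constants, so \eqref{R2} and \eqref{R3} follow by induction.

Apply $R_i\phi-w_i\le P_i(\phi-w_{i-1})$ to two opposite translates of
$w_{i-1}$ and add the results. This gives
$\Delta_{a,l}w_i\le P_i\Delta_{a,l}w_{i-1}$ for all $l\in\bR^d$ and
$a>0$, and in the limit for $a=0$. Hence, for $1\le k\le d_1$,
\begin{align*}
\Delta_{h',\ell_k}w_{d_1}
&\le P_{d_1}\cdots P_{k+1}\Delta_{h',\ell_k}w_k\\
&\le P_{d_1}\cdots P_k\Delta_{h'',\ell_k}w_{k-1}+\iota
\le P_{d_1}\cdots P_1\Delta_{h'',\ell_k}w+\iota ,
\end{align*}
where the second inequality is the one-dimensional result. This is
\eqref{R4}, which does not change when $k$ is replaced with $-k$.
\end{proof}

\section{Regularization of supersolutions}\label{sec5}

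Put $\theta=h^2/\eps$. For a bounded function $\phi$ on $h\bZ^d$ and
$x\in\bR^d$ define
\begin{equation}\label{hopf}
V(x)=-\theta\ln\sum_{y\in h\bZ^d}
\exp\Big(-\frac1\theta\Big[\phi(y)+\frac{|x-y|^2}{2\eps}\Big]\Big).
\end{equation}
Then $V\le\phi$ on $h\bZ^d$, and $V-|x|^2/(2\eps)$ is concave. Fix $x$.
The numbers
$$
\pi(y)=\exp\Big(\frac1\theta\Big[V(x)-\phi(y)
-\frac{|x-y|^2}{2\eps}\Big]\Big)
$$
form a probability distribution on $h\bZ^d$. We denote the mean with
respect to it by $\langle\cdot\rangle$. Introduce
$$
r_k(y)=\exp\Big(\frac\eps h\big[\delta_kV(x)-\delta_k\phi(y)\big]\Big),
\qquad \varrho_k(y)=\frac{\pi(y+h\ell_k)}{\pi(y)} .
$$
The product $\pi(y)r_k(y)$ is the weight of $y+h\ell_k$ in the
distribution corresponding to $x+h\ell_k$. Hence
\begin{equation}\label{means}
\langle r_k\rangle=\langle\varrho_k\rangle=1 .
\end{equation}
Directly from the definitions,
\begin{align}
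\ln r_k(y)+\ln r_{-k}(y)&=\eps\Delta_kV(x)-\eps\Delta_k\phi(y),
\label{id1}\\
\ln r_k(y)+\ln r_{-k}(y+h\ell_k)&=\eps\Delta_kV(x),\label{id2}\\
\ln\varrho_k(y)+\ln\varrho_{-k}(y)&=-\eps\Delta_k\phi(y)-|\ell_k|^2 .
\label{id3}
\end{align}

\begin{lemma}\label{soft}
For any $k$, any bounded function $\tilde\sigma$ on $h\bZ^d$, and any
$\bar\sigma\in\bR$,
$$
\langle\tilde\sigma^2\Delta_k\phi\rangle\ge\bar\sigma^2\Delta_kV(x)
-\frac{N(K)}\eps\Big\langle(\tilde\sigma-\bar\sigma)^2
\big(1+\eps(\Delta_k\phi)^-\big)^2\Big\rangle .
$$
\end{lemma}

\begin{proof}
Put $Q=\eps\Delta_k\phi$, $q=\eps\Delta_kV(x)$, and $M=K^2+3$. Note
that $q\le K^2$. Let $e_{\pm k}=1\wedge\ln^2r_{\pm k}$. By
\eqref{means},
$$
\Gamma:=\langle Q\wedge M\rangle-q
=\langle Q\wedge M-q+r_k+r_{-k}-2\rangle .
$$
Where $Q>M$, the last expression under the mean is at least $1$. Where
$Q\le M$, it equals $\sum_\pm(r_{\pm k}-1-\ln r_{\pm k})$ by
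\eqref{id1}. Since $e^s-1-s\ge(1\wedge s^2)/3$, we obtain
\begin{equation}\label{G1}
\langle e_k+e_{-k}\rangle\le3\Gamma,\qquad\pi(Q>M)\le\Gamma .
\end{equation}

By \eqref{id2}, $1\wedge q^2\le2e_k(y)+2e_{-k}(y+h\ell_k)$. Multiply
this by $\pi(y)\wedge\pi(y+h\ell_k)$ and sum over $y$. We get
$$
(1\wedge q^2)\langle1\wedge\varrho_k\rangle\le6\Gamma ,
$$
and the same holds with $-k$ in place of $k$. Where $Q\le M$, identity
\eqref{id3} shows that $\varrho_k\vee\varrho_{-k}\ge e^{-M}$. Therefore
$(1\wedge q^2)\pi(Q\le M)\le12e^M\Gamma$, and by \eqref{G1} we have
$1\wedge q^2\le(12e^M+1)\Gamma$. By \eqref{id1},
$1\wedge Q^2\le3(1\wedge q^2+e_k+e_{-k})$. Thus there is $c=c(K)>0$
such that
\begin{equation}\label{G2}
\langle Q\wedge M\rangle\ge q+c\langle1\wedge Q^2\rangle .
\end{equation}

Put $\beta=\tilde\sigma-\bar\sigma$. Since
$|Q\wedge M|\le(1\wedge|Q|)(M+Q^-)$, we have
\begin{align*}
\tilde\sigma^2Q&\ge(\bar\sigma^2+2\bar\sigma\beta+\beta^2)(Q\wedge M)\\
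&\ge\bar\sigma^2\big[Q\wedge M-c(1\wedge Q^2)\big]
-c^{-1}\beta^2(M+Q^-)^2-\beta^2Q^- .
\end{align*}
Take the mean, use \eqref{G2}, and divide by $\eps$.
\end{proof}

In the rest of this section and in the next one we work under the
following hypothesis. The number $\eps$ satisfies \eqref{eps},
$S\in(0,T]$ is a mesh time, $B\ge1$, and $v$ is a solution of
\eqref{scheme} on $\cM_S$ such that
\begin{equation}\label{hyp}
|v|\le K_1,\qquad|u-v|\le B\eps\ \text{ on }\cM_S,\qquad
|u-v|\le\eps\ \text{ for }t=0 .
\end{equation}
By $N^*$ we denote constants which may depend on $B$ in addition to
$d,d_1,K,T,\gamma,\nu$. The constants $N$ do not depend on $B$. Observe
that \eqref{hyp} implies
\begin{equation}\label{crude}
h^2|\Delta_kv|\le N^*\eps .
\end{equation}
For $\varphi=\sigma^\alpha_k$ or $f^\alpha$ and $\xi\in\bR^d$ put
$$
\hat\varphi(\xi,t,x)=\varphi\big((\xi\cdot\ell_k)_k,u(t,x),t,x\big).
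$$
For $|\xi|\le N^*$ we have
\begin{equation}\label{hat}
|\hat\varphi(\xi,t,x)-\hat\varphi(\xi,s,y)|
\le N^*\big(|t-s|^{1/2}+1\wedge|x-y|\big).
\end{equation}

We will use the standard fact that the viscosity inequalities for $u$
remain valid at extrema relative to $(0,S]\times\bR^d$ which are
attained at $t=S$. It is proved by adding to the test function a small
multiple of $\pm(S-t)^{-1}$.

\begin{theorem}\label{reg}
Let $(\bar u,h'')$ be either $(u,0)$ or $(v,h)$. There exist a constant
$N_1$ and a bounded Lipschitz function $w$ on $[0,S]\times\bR^d$ with
the following properties.

(i) The function $w-|x|^2/(2\eps)-t^2/(2\eps^3)$ is concave, and
$|Dw|\le N^*$.

(ii) We have $w\le\bar u$ on $\cM_S$, and
$w(t,x)\ge u(0,x)-N(\eps+t/\eps)$ everywhere.

(iii) At almost every point $(t,x)$ with $t\ge N_1\eps^2$, for all
$\alpha\in A$, $\bar\sigma\in\bR^{2d_1}$, and $|\xi|\le\sup|Dw|$,
$$
\partial_tw\ge\sum_k\bar\sigma_k^2\Delta_{h'',\ell_k}w
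+\hat f^\alpha(\xi,t,x)
-\frac{N^*}\eps|\bar\sigma-\hat\sigma^\alpha(\xi,t,x)|^2-N^*\cE(G).
$$
Here $G=G(\xi,t,x)$ is the Lipschitz constant of
$y\mapsto w(t,y)-\xi\cdot y$ in the ball $|y-x|\le Kh$. If $h''=0$, the
second derivatives are the pointwise ones given by Alexandrov's theorem.
\end{theorem}

\begin{proof}
\emph{The case $\bar u=u$.} This case is a version of a standard
argument. Set
$$
w(t,x)=\min_{(s,y)\in[0,S]\times\bR^d}
\Big[u(s,y)+\frac{|x-y|^2}{2\eps}+\frac{(t-s)^2}{2\eps^3}\Big].
$$
By Assumption \ref{A2}, any minimizer satisfies $|x-y|\le N\eps$ and
$|t-s|<N_1\eps^2$. Properties (i) and (ii) follow.

Let $w$ be twice differentiable at $(t,x)$, where $t\ge N_1\eps^2$. Let
$(s,y)$ be a minimizer, so that $s>0$. Then $Dw=(x-y)/\eps$ and
$X:=D^2w\le I/\eps$. Put $J=(I-\eps X/2)^{-1}$. For each $z$ the vector
$Jz$ maximizes $Xz'\cdot z'-2|z'-z|^2/\eps$ over $z'$. Hence the matrix
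$Y=JXJ-(J-I)^2/\eps$ satisfies
\begin{equation}\label{matrix}
Yz\cdot z\ge Xz'\cdot z'-2|z'-z|^2/\eps\quad\text{for all }z,z'.
\end{equation}
By the definition of $w$,
\begin{align*}
u(s+r,y+z)&\ge w(t+r,x+Jz)-\frac{|x-y+(J-I)z|^2}{2\eps}
-\frac{(t-s)^2}{2\eps^3}\\
&=u(s,y)+r\partial_tw+Dw\cdot z+\tfrac12Yz\cdot z+o(|r|+|z|^2).
\end{align*}
Since $u$ is a supersolution, for every $\alpha$
$$
\partial_tw\ge\sum_k(\hat\sigma^\alpha_k)^2(Dw,s,y)\,
Y\ell_k\cdot\ell_k+\hat f^\alpha(Dw,s,y).
$$
Use \eqref{matrix} with $z=\hat\sigma^\alpha_k(Dw,s,y)\ell_k$ and
$z'=\bar\sigma_k\ell_k$. Replacing $(Dw,s,y)$ with $(\xi,t,x)$ changes
$\hat f^\alpha$ by at most $N^*(\eps+G)$ and $\hat\sigma^\alpha$ by at
most $N^*(\eps+\kappa G^\gamma)$. This proves (iii).

\emph{The case $\bar u=v$: construction.} For a mesh time $s\le S$ let
$V_s$ be the function \eqref{hopf} with $\phi=v(s,\cdot)$. Set
$$
w(t,x)=\min_s\Big[V_s(x)+\frac{(t-s)^2}{2\eps^3}\Big],
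$$
where the minimum is over the mesh times in $[0,S]$.

Suppose that $|\phi-\phi_0|\le a$ on $h\bZ^d$, where $\phi_0$ is
$K$-Lipschitz on $\bR^d$. Then
\begin{equation}\label{coerc}
\phi(y)+\frac{|x-y|^2}{2\eps}\ge\phi_0(x)-a-K^2\eps
+\frac{|x-y|^2}{4\eps}.
\end{equation}
Since $\sum_y\exp(-|x-y|^2/(4h^2))\le N$ and $\theta\le\eps$, this gives
$V\ge\phi_0-a-N\eps$. Keeping only the term with $y$ nearest to $x$ in
\eqref{hopf} gives $V\le\phi_0+a+N\eps$. So \eqref{hyp} and Lemma
\ref{layer} imply
\begin{equation}\label{Vs}
|V_s-u(s,\cdot)|\le N^*\eps,\qquad|V_s-u(0,\cdot)|\le N(\eps+s/\eps).
\end{equation}
By \eqref{coerc} and \eqref{Vs}, the distribution $\pi$ corresponding to
$v(s,\cdot)$ and $x$ satisfies $\pi(y)\le\exp(-|x-y|^2/(8h^2))$ for
$|x-y|\ge N^*\eps$. Hence
\begin{equation}\label{tail}
\langle e^{|x-y|/\eps}\rangle\le N^* .
\end{equation}
As $DV_s(x)=\langle x-y\rangle/\eps$, we obtain (i). Property (ii)
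follows from $V_s\le v(s,\cdot)$, \eqref{Vs}, and
$$
Ns/\eps\le Nt/\eps+(t-s)^2/(2\eps^3)+N^2\eps/2 .
$$

Let $s$ be a minimizer for $(t,x)$. Compare it with the mesh time
nearest to $t$, and recall that $\tau\le\eps^4$. The first estimate in
\eqref{Vs} gives $(t-s)^2/(2\eps^3)\le N^*\eps+K|t-s|^{1/2}$, so that
$|t-s|\le N^*\eps^2$. If $s=0$, the second one gives
$t^2/(2\eps^3)\le N(\eps+t/\eps)$. Hence there is $N_1$, independent of
$B$, such that $s>0$ whenever $t\ge N_1\eps^2$.

\emph{The case $\bar u=v$: proof of (iii).} Let $w$ be differentiable
at $(t,x)$, where $t\ge N_1\eps^2$, and let $s$ be a minimizer. Then
\begin{equation}\label{touchV}
\partial_tw=\frac{t-s}{\eps^3},\qquad
\delta_kw(t,x)\le\delta_kV_s(x),\qquad
\Delta_kw(t,x)\le\Delta_kV_s(x).
\end{equation}
Below, $\pi,r_k,\varrho_k$ correspond to $v(s,\cdot)$ and $x$, and $v$
and its differences are taken at $(s,y)$. We have
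$$
\exp\big([V_s(x)-V_{s-\tau}(x)]/\theta\big)
=\langle\exp(\tau\delta_\tau v/\theta)\rangle .
$$
By Jensen's inequality and the minimality of $s$,
\begin{equation}\label{time}
\langle\delta_\tau v\rangle\le\frac{V_s(x)-V_{s-\tau}(x)}\tau
\le\frac{t-s}{\eps^3}+\frac\tau{2\eps^3}\le\partial_tw+\eps .
\end{equation}

Introduce
$$
Z(y)=\ln\Big(e+e^{|x-y|/\eps}+\sum_k(r_k+\varrho_k)(y)\Big)\ge1 .
$$
By \eqref{means} and \eqref{tail}, $\langle e^Z\rangle\le N^*$, and so
$\langle Z^8\rangle\le N^*$. Put $\bar p_k=\xi\cdot\ell_k$. The
definition of $r_k$, \eqref{touchV}, and \eqref{id3} give
$$
\delta_kv\ge\bar p_k-KG-Zh/\eps,\qquad\eps\Delta_kv\ge-K^2-2Z .
$$
In particular, by Lemma \ref{soft} and \eqref{touchV} there is
$N_2\ge K^2+2$ such that for any bounded $\bR^{2d_1}$-valued function
$\tilde\sigma(y)$
\begin{equation}\label{softused}
\Big\langle\sum_k\tilde\sigma_k^2\Delta_kv\Big\rangle
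\ge\sum_k\bar\sigma_k^2\Delta_kw(t,x)
-\frac{N_2}\eps\langle Z^2|\tilde\sigma-\bar\sigma|^2\rangle .
\end{equation}

Fix $\alpha$. Let $\sigma^\circ(y)$ and $f^\circ(y)$ be the values of
$\sigma^\alpha$ and $f^\alpha$ at $(\bar p,v(s,y),s,y)$. At each $y$
apply Lemma \ref{freeze} with the plus sign, $g=KG+Zh/\eps$, and
$\Lambda=3N_2Z^2$. In view of \eqref{scheme}, \eqref{Eg}, and
\eqref{crude}, we get a bounded function $\tilde\sigma(y)$ such that
\begin{equation}\label{pointwise}
\delta_\tau v\ge\sum_k\tilde\sigma_k^2\Delta_kv+f^\circ
+\frac{3N_2Z^2}\eps|\tilde\sigma-\sigma^\circ|^2-N^*Z^8\cE(G).
\end{equation}
Write $\hat\sigma,\hat f$ for the values of
$\hat\sigma^\alpha,\hat f^\alpha$ at $(\xi,t,x)$. Since
$|t-s|\le N^*\eps^2$, $|x-y|\le\eps Z$, and $|u-v|\le B\eps$, we have
$$
|\sigma^\circ-\hat\sigma|+|f^\circ-\hat f|\le N^*\eps Z .
$$
Consequently,
$$
|\tilde\sigma-\bar\sigma|^2\le3|\tilde\sigma-\sigma^\circ|^2
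+N^*\eps^2Z^2+3|\hat\sigma-\bar\sigma|^2 .
$$
Now take the mean in \eqref{pointwise} and use \eqref{time} and
\eqref{softused}. The terms containing $|\tilde\sigma-\sigma^\circ|^2$
cancel, and we arrive at (iii).
\end{proof}

\section{A conditional estimate of the error}\label{sec6}

Here we show that on a short time interval the bound in \eqref{hyp}
improves itself.

\begin{theorem}\label{cond}
Under \eqref{eps} and \eqref{hyp} we have
$$
|u-v|\le N\eps+N^*(S\eps+h)\quad\text{on }\cM_S ,
$$
where $N$ does not depend on $B$.
\end{theorem}

We treat the two sides of this estimate together. Let
$$
(\underline u,\bar u,h',h'')=(v,u,h,0)\quad\text{or}\quad(u,v,0,h).
$$
We have to bound $\underline u-\bar u$ from above. Take $w$ and $N_1$
from Theorem \ref{reg}. Let $t_*$ be the least mesh time which is not
less than $(N_1+1)\eps^2$. Lemma \ref{layer} gives the required bound
for $t\le t_*$, so we assume that $t_*<S$.

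Take $\iota\in(0,h]$ so small that
\begin{equation}\label{iota}
|w(t,x)-w(t',x)|\le h^2/\eps\quad\text{if }|t-t'|\le\iota .
\end{equation}
For a function $\phi(t,x)$ let $\phi^\iota(t,x)$ be the average of
$\phi(t+s,x+z)$ against a smooth probability density with support in
$\{-\iota<s<0,\ |z|<\iota\}$. With $R$ from Theorem \ref{transfer} put
$$
W(t,\cdot)=Rw^\iota(t,\cdot),\qquad t_*\le t\le S .
$$
This function is bounded and smooth.

Given $(t_0,y_0)\in[t_*,S]\times\bR^d$, let $\mu$ be the measure
corresponding to $w^\iota(t_0,\cdot)$ and $y_0$. Define a probability
measure $\sP$ in the variables $(t,y)$, with expectation $\sE$, by
$$
\sE\phi=\int\phi^\iota(t_0,y_0+z)\,\mu(dz).
$$
It is absolutely continuous on $\bR^{1+d}$. It is concentrated on the
set $t_0-\iota<t<t_0$, where $t\ge N_1\eps^2$. By \eqref{R1},
\begin{equation}\label{Ptail}
\sP(|y-y_0|>r)\le Nh^2r^{-2},\qquad\sE|y-y_0|\le Nh .
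\end{equation}
Together with \eqref{R2} and \eqref{iota}, this shows that
\begin{equation}\label{Ww}
|W-w|\le N^*h .
\end{equation}
From \eqref{R3} and \eqref{R4} we get, for $t_*\le t_0+s\le S$ and
$z\in\bR^d$,
\begin{gather}
W(t_0+s,y_0+z)-W(t_0,y_0)\le\sE[w(t+s,y+z)-w(t,y)],\label{W1}\\
\Delta_{h',\ell_k}W(t_0,y_0)\le\sE\Delta_{h'',\ell_k}w+\iota .\label{W2}
\end{gather}
For $h''=0$ we have used in \eqref{W2} that the singular part of the
measure $D_k^2w$ is nonpositive, because $w$ is semiconcave.

\begin{lemma}\label{grad}
Suppose that for some $\xi\in\bR^d$ and all $z\in\bR^d$
\begin{equation}\label{below}
W(t_0,y_0+z)\ge W(t_0,y_0)+\xi\cdot z-|z|^2/(2\eps).
\end{equation}
Then $\xi=\sE Dw$, and $G=G(\xi,t,y)$ satisfies
$\sE\,\cE(G)\le N^*\eps$.
\end{lemma}

\begin{proof}
At the points of differentiability of $w$ put
$$
\beta(t,y,z)=w(t,y)+Dw(t,y)\cdot z+|z|^2/(2\eps)-w(t,y+z).
$$
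This function is nonnegative and convex in $z$. By \eqref{W1} and
\eqref{below},
$$
0\le\sE\beta(t,y,z)\le(\sE Dw-\xi)\cdot z+|z|^2/\eps
$$
for all $z$. Hence $\xi=\sE Dw$ and $\sE\beta(t,y,z)\le|z|^2/\eps$.

By \eqref{Ptail} there is $r_0=Nh\ge h$ with
$\sP(|y-y_0|\le r_0)\ge1/2$. Let $r\ge r_0$. Sum the last estimate over
the vertices of the cube $[-3r,3r]^d$. We find a point $(t_1,y_1)$ with
$t_0-\iota<t_1<t_0$ and $|y_1-y_0|\le r_0$ such that
$\beta(t_1,y_1,\cdot)\le Nr^2/\eps$ at these vertices. By convexity this
holds in the whole cube. Using \eqref{iota}, we conclude that there is
an affine function $l_r(y)$, with gradient $\xi_r$, such that
$$
|w(t,y)-l_r(y)|\le Nr^2/\eps\quad\text{for }t_0-\iota<t<t_0,\
|y-y_0|\le2r .
$$
Suppose that $|y-y_0|\le r$ and $w(t,\cdot)$ is differentiable at $y$.
For $|z|=r$ semiconcavity gives
$$
(Dw(t,y)-\xi_r)\cdot z\ge(w-l_r)(t,y+z)-(w-l_r)(t,y)-\frac{r^2}{2\eps}
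\ge-\frac{Nr^2}\eps .
$$
Thus $|Dw(t,y)-\xi_r|\le Nr/\eps$. In particular,
$|\xi_r-\xi_{r_0}|\le Nr/\eps$. Since $r\ge r_0$ is arbitrary,
$$
|Dw(t,y)-\xi_{r_0}|\le N(h+|y-y_0|)/\eps .
$$
Taking the expectation, we get $|\xi-\xi_{r_0}|\le Nh/\eps$. As
$|Dw|\le N^*$, it follows that
$$
G\le N^*\eps^{-1}\big(1\wedge(h+|y-y_0|)\big).
$$
By \eqref{Ptail} we now have $\sE G\le N^*h/\eps$ and
$$
\sE G^{2\gamma}\le N^*(h/\eps)^{2\gamma}\ \text{ if }\gamma<1,\qquad
\sE G^2\le N^*(h/\eps)^2|\ln h| .
$$
Since $\omega(h)\le\eps$, these estimates give
$\sE\,\cE(G)\le N^*\eps$ in each of the three cases in the definition of
$\omega$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{cond}]
With a constant $L>0$ to be chosen, consider
$$
\Phi(t,x,y)=\underline u(t,x)-W(t,y)-\frac{|x-y|^2}{2\eps}
-\iota b(x)-L\eps t .
$$
Here $y\in\bR^d$, and $(t,x)$ runs through the part of the domain of
$\underline u$ where $t_*\le t\le S$. Let $(t_0,x_0,y_0)$ be a maximum
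point. We will show that $t_0=t_*$ if $L$ is a suitable constant $N^*$
and $\iota$ is small.

Suppose that $t_0>t_*$. Varying $y$, we obtain \eqref{below} with
$\xi=(x_0-y_0)/\eps$. By Lemma \ref{grad}, $|\xi|\le\sup|Dw|\le N^*$. In
particular, $|x_0-y_0|\le N^*\eps$. Write
$\hat\sigma^\alpha,\hat f^\alpha$ for the values at $(\xi,t_0,x_0)$. By
\eqref{hat} and \eqref{Ptail}, for $\varphi=\sigma^\alpha_k$ or
$f^\alpha$,
$$
\sE|\hat\varphi(\xi,t,y)-\hat\varphi(\xi,t_0,x_0)|^2
\le N^*(\iota+\eps^2+\sE|y-y_0|)\le N^*\eps^2 .
$$
Integrate the inequality of Theorem \ref{reg}\,(iii) with respect to
$\sP$, and use \eqref{W2} and Lemma \ref{grad}. For all $\alpha$ and
$\bar\sigma$ we get
\begin{multline}\label{key}
\sE\partial_tw\ge\sum_k\bar\sigma_k^2
\big(\Delta_{h',\ell_k}W(t_0,y_0)-\iota\big)+\hat f^\alpha\\
-\frac{N_3^*}\eps|\bar\sigma-\hat\sigma^\alpha|^2-N^*\eps .
\end{multline}
By \eqref{W1} and the semiconcavity of $w$ in $t$,
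$$
W(t_0+s,y_0)-W(t_0,y_0)\le s\,\sE\partial_tw+s^2/(2\eps^3).
$$
So at $(t_0,y_0)$ we have $\partial_tW\ge\sE\partial_tw$. If $t_0$ is a
mesh time, we also have $\delta_\tau W\ge\sE\partial_tw-\eps$. Finally,
taking $y=x-x_0+y_0$ in $\Phi$, we see that
\begin{equation}\label{test}
\underline u(t,x)-W(t,x-x_0+y_0)-\iota b(x)-L\eps t
\end{equation}
attains its maximum at $(t_0,x_0)$. Below, $o(1)$ denotes quantities
which tend to zero as $\iota\downarrow0$, uniformly in $\alpha$, when
$h,\tau,\eps$ are fixed.

\emph{The case $\underline u=u$, $h'=0$.} Put
$\xi'=\xi+\iota Db(x_0)$. Since $DW(t_0,y_0)=\xi$ and $u$ is a
subsolution, \eqref{test} gives
\begin{multline*}
L\eps+\sE\partial_tw\le\sup_\alpha\Big[\sum_k
(\hat\sigma^\alpha_k)^2(\xi',t_0,x_0)
\big(D_k^2W(t_0,y_0)+K^2\iota\big)\\
+\hat f^\alpha(\xi',t_0,x_0)\Big].
\end{multline*}
For each $\alpha$ use \eqref{key} with
$\bar\sigma=\hat\sigma^\alpha(\xi',t_0,x_0)$. We obtain
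$L\eps\le N^*\eps+o(1)$.

\emph{The case $\underline u=v$, $h'=h$.} By \eqref{test}, at
$(t_0,x_0)$
\begin{equation}\label{disc}
\delta_\tau v\ge L\eps+\sE\partial_tw-\eps,\qquad
\Delta_kv\le\Delta_kW(t_0,y_0)+K^2\iota .
\end{equation}
Varying only $x$ in $\Phi$ and recalling that $\iota\le h$, we also find
$$
\delta_kv\le\xi\cdot\ell_k+Nh/\eps,\qquad\eps\Delta_kv\le N .
$$
Fix $\alpha$ and put $\bar p_k=\xi\cdot\ell_k$. Let $\sigma^\circ$ and
$f^\circ$ be the values of $\sigma^\alpha$ and $f^\alpha$ at
$(\bar p,v(t_0,x_0),t_0,x_0)$. By \eqref{hyp} they differ from
$\hat\sigma^\alpha$ and $\hat f^\alpha$ by at most $N^*\eps$. Apply Lemma
\ref{freeze} with the minus sign, $g=Nh/\eps$, and
$\Lambda=N\vee(2N_3^*)\vee1$. Using \eqref{Eg} and \eqref{crude}, we get
a vector $\tilde\sigma$, bounded independently of $\alpha$ and $\iota$,
such that
\begin{align*}
H^\alpha&\le\sum_k\tilde\sigma_k^2\Delta_kv+f^\circ
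-\frac{2N_3^*}\eps|\tilde\sigma-\sigma^\circ|^2+N^*\eps\\
&\le\sum_k\tilde\sigma_k^2\Delta_kv+\hat f^\alpha
-\frac{N_3^*}\eps|\tilde\sigma-\hat\sigma^\alpha|^2+N^*\eps .
\end{align*}
By \eqref{disc} and by \eqref{key} with $\bar\sigma=\tilde\sigma$, this
is at most $\sE\partial_tw+N^*\eps+o(1)$. Since
$\delta_\tau v=\sup_\alpha H^\alpha$, we again obtain
$L\eps\le N^*\eps+o(1)$.

In both cases $N^*$ does not depend on $L$. Take $L=N^*+1$. Then
$t_0=t_*$ for all small $\iota$. By Lemma \ref{layer}, Theorem
\ref{reg}\,(ii), and \eqref{Ww},
$$
\Phi(t_*,x,y)\le u(0,x)-u(0,y)-\frac{|x-y|^2}{2\eps}+N\eps+N^*h
\le N\eps+N^*h .
$$
So $\Phi\le N\eps+N^*h$ everywhere. At the points of $\cM_S$ with
$t\ge t_*$ we have $W\le\bar u+N^*h$. Taking $y=x$, we conclude that
$$
\underline u-\bar u\le N\eps+N^*h+LS\eps+\iota b .
$$
It remains to let $\iota\downarrow0$.
\end{proof}

\section{Proof of Theorems \ref{main} and \ref{explicit}}\label{sec7}

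\begin{proof}[Proof of Theorem \ref{main}]
Existence and the bound $|v|\le K_1$ are given by Lemma \ref{exist}. Let
$N_0$ be the constant $N$ of Theorem \ref{cond}. Put
$B=(2K_1)\vee(N_0+3)$, and let $N_0^*\ge1$ be the corresponding constant
$N^*$. Now $B$ and $N^*_0$ depend only on $d,d_1,K,T,\gamma,\nu$.

If $\tau>1/N_0^*$, then \eqref{rate} follows from $|u-v|\le2K_1$.
Otherwise we cover the mesh times in $[0,T]$ by at most $2TN_0^*+1$
consecutive intervals. Their endpoints are mesh times and their lengths
are at most $1/N_0^*$. After a shift of time, Theorem \ref{cond} is
available on each of them.

Let $E$ be the supremum of $|u-v|$ over the mesh points in one of these
intervals. Let $E'$ be the supremum at its left endpoint. Put
$\eps=E/B\le1$, and suppose that
$$
\eps\ge\max\big(E',\tau^{1/4},\omega(h),N_0^*h\big).
$$
Then \eqref{eps} and \eqref{hyp} hold. Theorem \ref{cond} gives
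$E\le(N_0+2)\eps<B\eps=E$, which is impossible. Hence
$$
E\le B\max\big(E',\tau^{1/4},\omega(h),N_0^*h\big).
$$
On the first interval $E'=0$, and $h\le\omega(h)$. Induction over the
intervals gives \eqref{rate}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{explicit}]
We compare the explicit and the implicit scheme by a recursion of the
type used by Crandall and Liggett \cite{CLi}. Let $v$ be as in Theorem
\ref{main} and put $v_m=v(m\tau,\cdot)$. Equation \eqref{scheme} says
that $2v_m=v_{m-1}+\cS v_m$. Hence the sup norms
$a_{n,m}=\|\cS^nv_0-v_m\|$ satisfy
$$
a_{n,m}\le\tfrac12(a_{n,m-1}+a_{n-1,m}),\qquad n,m\ge1 .
$$
Let $\eps=\tau^{1/4}\vee h^{1/2}$, and take $\phi$ from \eqref{moll}.
Then $\|\cS\phi-\phi\|\le N\tau/\eps$, and so
$$
a_{n,0}\le2\|\phi-v_0\|+n\|\cS\phi-\phi\|\le N(\eps+n\tau/\eps).
$$
By Lemma \ref{layer}, $a_{0,m}\le N(\eps+m\tau/\eps)$. Induction and the
concavity of the square root now give
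$$
a_{n,m}\le N\eps+N\tau\eps^{-1}\big((n-m)^2+n+m\big)^{1/2}.
$$
For $n=m\le T/\tau$ this is at most $N(\eps+\tau^{1/2}/\eps)\le N\eps$.
Together with \eqref{rate}, this proves the assertion.
\end{proof}

\section{Comments on the equations covered and on sharpness}\label{sec8}

We begin with the operators of \cite{Kr07}. After a reversal of time,
and with the coefficient of the time derivative equal to one, they are
$$
\sum_k(a^\alpha_kq_k+b^\alpha_kp_k)-c^\alpha\psi
+f_0^\alpha(p,\psi,t,x),
$$
where $a^\alpha_k\ge h_0(b^\alpha_k)^-$ and
$|D_{p_k}f_0^\alpha|\le K_0(a^\alpha_k)^{1/2}$. Suppose that
$\ell_k\in\bZ^d$ and that $(a^\alpha_k)^{1/2}$, $b^\alpha_k$,
$c^\alpha$, $f_0^\alpha$ are uniformly bounded, Lipschitz in $(\psi,x)$,
and $1/2$-H\"older in $t$. Then Assumptions \ref{A1} and \ref{A3}\,(i)
hold with $\sigma^\alpha_k=(a^\alpha_k)^{1/2}$ and with $f^\alpha$ equal
to the sum of the lower-order terms. So for solutions satisfying
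Assumption \ref{A2}, the scheme of \cite{Kr07} has error
$O(\tau^{1/4}+h^{1/2})$.

Next, consider an equation written as in \eqref{intro}, with lower-order
terms $g^\alpha(Du,u,t,x)$ that are Lipschitz in $Du$. We may assume that
$\ell_1,\dots,\ell_d$ are the basis vectors. Put
$\xi_i(p)=(p_i-p_{-i})/2$. The Lax--Friedrichs choice
$$
f^\alpha(p,\psi,t,x)=g^\alpha(\xi(p),\psi,t,x)+c\sum_kp_k
$$
does not change the differential equation, and it is nondecreasing in
each $p_k$ for large $c$. This covers degenerate viscous
Hamilton--Jacobi equations with nonconvex Hamiltonians. It also covers
Isaacs equations $\partial_tu=\sup_\alpha\inf_\beta[\,\cdots]$ in which
the diffusion does not depend on $\beta$. The corresponding explicit
scheme, for uncontrolled diagonal diffusion, is that of \cite{GTZ} with
numerical viscosity proportional to $h$. Theorem \ref{explicit} and
Remark \ref{cfl} apply to it when the coefficients do not depend on time.
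If $\nu>0$, one may take $c=0$ in Theorem \ref{main}, that is, use central
differences.

The growth conditions in Assumption \ref{A1} can be met by changing the
coefficients outside the range of $(D_ku,u)$. This does not affect $u$,
but \eqref{rate} then refers to the scheme built from the changed
coefficients.

For an example of gradient-dependent degeneracy, take
$$
\partial_tu=\operatorname{div}(|Du|^{m-2}Du),\qquad m>2 .
$$
Its diffusion matrix is $|\xi|^{m-2}(I+(m-2)ee^*)$, where $\xi=Du$ and
$e=\xi/|\xi|$. The second factor is uniformly elliptic. By Theorem 1.1 of
\cite{Kr12}, the symmetric matrices $a$ with
$\delta I\le a\le\delta^{-1}I$ can be written as
$\sum_k\lambda_k(a)\ell_k\ell_k^*$. Here the finite set of
$\ell_k\in\bZ^d$ depends only on $d$ and $\delta$ and may be taken to
contain the basis vectors, and the $\lambda_k$ are smooth and bounded away
from zero. Thus we can take $\sigma_k=|\xi|^{(m-2)/2}\lambda_k^{1/2}$,
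with $\xi=\xi(p)$ and with $|\xi|$ truncated at a large level. Assumption
\ref{A1} holds with $\gamma=1\wedge(m/2-1)$. For solutions satisfying
Assumption \ref{A2}, the scheme with $\nu>0$ has error
$O(\tau^{1/4}+h^{1-2/m})$ if $2<m<4$, and
$O(\tau^{1/4}+h^{1/2}|\ln h|^{1/4})$ if $m\ge4$.

Finally, we show that the power of $h$ in \eqref{rate} is sharp for the
schemes \eqref{scheme}, for each admissible pair $(\gamma,\nu)$. For
$\nu=0$ this is well known. Take $d=d_1=T=1$, $\ell_1=1$,
$\sigma^\alpha_k=0$, $f^\alpha=p_1$, and
$$
u=1\wedge|z|,\quad z=x+t,\qquad\eps=h^{\gamma/(1+\gamma)},\qquad
\phi=\frac{z^2}{4\eps}+c\eps t .
$$
Here $0<c<1/4$, and also $c<\nu/4$ if $\gamma<1$. Let
$\tau\le\eps\le1/2$. Then
$$
F_h[\phi]-\delta_\tau\phi=\frac{h+\tau}{4\eps}+4^{-\gamma}\nu\eps-c\eps>0 .
$$
Suppose that $|u-v|\le\eps/2$ on $\cM_1$. Consider the finite set of mesh
points with $|z|\le2\eps$. In this set $v\ge\phi$ if $t=0$ or
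$|z|\ge\eps$. At a minimum of $v-\phi$ with $t>0$ and $|z|<\eps$ we would
have
$$
\delta_\tau v\le\delta_\tau\phi<F_h[\phi]\le F_h[v],
$$
contrary to \eqref{scheme}. Hence $v\ge\phi$ in the whole set. At a mesh
point with $t\ge1/2$ and $|z|\le h$ this gives $v-u\ge c\eps/2-h$. So for
small $h$ the error is in any case at least
$(c/4)h^{\gamma/(1+\gamma)}$.

We do not know whether the factor $|\ln h|^{1/4}$ is needed when the
diffusion depends on the gradient. It enters only through the truncated
second moment of $\sP$ in Lemma \ref{grad}. We make no claim that the
power of $\tau$ is optimal.

\end{document}
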